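# Goods as Messages: How Many Rounds a Graph Neural Network Needs to Run a Serial Inventory System

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alvo, Russo, Kanoria and Lee show that a graph neural network (GNN) with $K-1$ rounds of message passing represents the optimal policy of a $K$-location serial system with i.i.d. backlogged demand. We determine what is lost with $R<K-1$ rounds. If goods move in whole units and holding costs are positive, not one round can be spared: the ratio to the optimal cost is unbounded over Poisson demand rates. For long homogeneous chains with lead time $L$ and integer demand of mean $\mu$ and finite positive variance, the best whole-unit policy that is given the period index has a ratio tending to
$$\sqrt{\max\Big\{1+\frac1{(R+1)L},\ \frac1{\mu(R+1)L}\Big\}}.$$
If goods are divisible, we find the infimum cost of $R$-round policies exactly, together with the exact worst-case ratio. For equal lead times this ratio is below $1+1/((R+1)L)$, whatever the costs, the demand law and $K$. Adding one writable integer to the state of each distribution center extends this guarantee to whole units.

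## 1. Introduction

In a serial inventory system, the optimal shipment into a location depends on all the inventory downstream of it (Clark and Scarf 1960). Alvo et al. (2023, Section 4.5) use this structure to show that their GNN architecture represents the optimal policy with $K-1$ rounds. They also report that serial systems are the hardest of their six sample-efficiency settings. We ask how far the number of rounds can be reduced.

**The Case for Fewer Rounds.** A policy acts every period. News of a demand can therefore move $R+1$ locations upstream per period, while goods need $L$ periods to move one location downstream. This suggests that a shallow GNN merely adds a small delay to a long lead time.

**The Missing Channel.** The GNN recomputes its embeddings every period, and its upstream inputs are only stocks and shipments in transit. News survives into the next period only if it changes where the goods are. Two problems follow.

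- **Problem 1: There may be nothing to signal with.** A distribution center that has no stock ships zero, whatever it knows.
- **Problem 2: The cost of delay is unknown.** Even if signaling is free, the resulting delays interact with arbitrary holding costs and demand distributions.

### 1.1. Our Approach

- **For Problem 1, we count units.** Each time news advances upstream, by at most $R+1$ locations, it must use a *new* unit. A matching policy runs the chain as a shift register, in which bits move upstream while goods move downstream.
- **For Problem 2, we stretch time at random.** Averaging an optimal policy over randomly thinned copies of the demand history gives a policy for longer lead times.

### 1.2. Main Findings

Demand is i.i.d. and backlogged throughout, and $m=\lfloor (K-1)/(R+1)\rfloor$.

1. **With whole units, a bounded ratio requires all $K-1$ rounds** (Theorem 1). Let all holding costs equal $h>0$. As the Poisson rate vanishes, the optimal cost tends to $0$, while the best stationary $R$-round cost tends to $hm$. A clock, shared randomness and recall of past observations still leave a cost of order at least $\sqrt m$.
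2. **Long homogeneous chains have a phase transition** (Theorem 2). For whole-unit policies with a clock, the ratio has the limit displayed in the abstract. Below the demand rate $1/((R+1)L+1)$, the flow of goods is what limits the speed of information.
3. **With divisible goods, $O(1/\varepsilon)$ rounds give ratio $1+\varepsilon$ on every chain** (Theorems 3 and 4). The same holds for whole units once each distribution center has a writable integer in its state (Corollary 1).

### 1.3. Summary of Contributions

To our knowledge, the unit-counting bound, the matching policy, the exact value of $R$-round GNN policies, and the multistage lead-time comparison in Theorem 4 are new. The lower bounds hold for every width and every training method. The upper bounds concern representation, and we make no claim that training finds these policies.

### 1.4. Further Related Literature

**Inventory management.** The closest classical work is Chen (1999). He shows that when orders travel upstream with exogenous delays, those delays act like additional lead times. Our nominal policy in Appendix D is essentially his. In that model, as in the installation-stock policies of Axsäter and Rosling (1993), locations transmit orders and record unfilled ones. The GNN has neither facility. Our cost accounting and Lemma 2 are standard Clark–Scarf arguments (see also Federgruen and Zipkin 1984). Tracking individual units is familiar from Muharremoglu and Tsitsiklis (2008).

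**Signaling through actions.** That actions can carry information goes back to Witsenhausen (1968). Hiding messages in negligible perturbations of real-valued controls is due to Bismut (1973) and Sandell and Athans (1974). We borrow that idea for Theorem 3, adapting it to nonnegative shipments and controllers without memory. Mahajan (2013) treats shared controls with finitely many values.

**Neural policies and locality.** Loukas (2020) derives GNN depth bounds from receptive fields. Schmidt and Cui (2026) bound the loss from truncating that field, under a weak-interaction assumption. In our closed loop the receptive field grows every period, so it does not by itself give our whole-unit bounds. Helm et al. (2026) extend differentiable policy optimization to integer actions. Our lower bounds apply to any integer mapping that keeps the policy local.

## 2. A Framework for Local Control of Serial Networks

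### 2.1. Network and dynamics

We use the serial model of Alvo et al., without edge costs. Node $0$ is an unlimited source, locations $1,\dots,K-1$ are distribution centers (DCs), and location $K\ge2$ is the store. Edge $k$ leads from $k-1$ to $k$ and has integer lead time $L_k\ge1$. Demands $\xi_t\ge0$ are i.i.d. with mean $\mu\in(0,\infty)$.

Let $a^k_t\ge0$ be the shipment on edge $k$ in period $t$. Put $A^k_t=\sum_{s\le t}a^k_s$ and $D_t=\sum_{s\le t}\xi_s$, both zero for $t\le0$. On-hand inventories are
$$I^k_t=A^k_{t-L_k}-A^{k+1}_{t-1}\quad(k<K),\qquad I^K_t=A^K_{t-L_K}-D_{t-1}.$$
Feasibility requires $a^{k+1}_t\le I^k_t$. The local state $S^k_t$ consists of $I^k_t$ and the pipeline $(a^k_{t-L_k+1},\dots,a^k_{t-1})$. The sum of its entries is the inventory position $X^k_t$. Thus $X^k_t=A^k_{t-1}-A^{k+1}_{t-1}$ for $k<K$, and $X^K_t=A^K_{t-1}-D_{t-1}$.

Given holding costs $h_k\ge0$ and an underage cost $p>0$, let $G(x)=h_Kx^++px^-$. The period cost and the cost of a policy are
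$$c_t=\sum_{k<K}h_k(I^k_t-a^{k+1}_t)+G(I^K_t-\xi_t),\qquad J(\pi)=\limsup_{T\to\infty}\frac1T\sum_{t\le T}\mathbb E c_t .$$
Let $J^*$ be the infimum over all nonanticipating policies. We write
$$r=R+1,\qquad d_k=\Big\lfloor\frac{K-k}{r}\Big\rfloor,\qquad m=d_1,\qquad \ell_k=1+\sum_{j\ge k}L_j .$$

### 2.2. Policy classes

**Definition 1.** A *stationary $R$-round policy* sets $a^k_t=\pi^k(S^j_t:\ k-1-R\le j\le k+R)$ for Borel maps $\pi^k$. A *clocked* $R$-round policy may also use $t$. An *$R$-local* policy may use $t$, a shared random seed independent of demand, and all $S^j_s$ with $j\le k+R$ and $s\le t$. A policy is *whole-unit* if its shipments are integers on every integer demand path.

We write $J_R$ for the infimum cost of stationary $R$-round policies. For whole-unit policies we write $J_R^{\mathbb Z}$ in the stationary case and $J_R^{\mathbb Z,\mathrm{clk}}$ in the clocked case.

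### 2.3. Discussion of modeling assumptions

The stationary class is that of Algorithm 1 of Alvo et al., with arbitrary Borel modules and the location index as a static feature. The initial embedding of edge $k$ depends on locations $k-1$ and $k$, and each round adds one location on either side. Conversely, the embeddings can reserve one block of coordinates per location and copy filled blocks from their neighbors. The readout then applies $\pi^k$, and the proportional feasibility layer leaves feasible outputs unchanged.

Adding $t$ as a feature gives the clocked class. Both classes are $R$-local. Every nonanticipating policy is $(K-1)$-local, since the full state history reveals past demand.

## 3. Whole Units: The Need for Depth

### 3.1. How far news can travel

**Lemma 1.** *Fix an $R$-local policy and $t\ge0$.*

*(a) Shipments on edge $k$ through period $t+1+d_k$ are determined by the seed and $\xi_1,\dots,\xi_t$.*

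*(b) Suppose the policy is whole-unit and demand is integer. Then, for every $s$, the quantity $\min\{A^1_s,\ A^K_t+m\}$ is determined by the seed and $\xi_1,\dots,\xi_t$.*

Part (a) is a limit in time. Part (b) is a limit in units, and it holds however large $s$ is. Once $n$ units have been sent to the store, no later demand can affect when the source releases units $n+1,\dots,n+m$.

### 3.2. Not one round can be spared

**Theorem 1.** *Let $R\le K-2$ and $h=\min_k h_k>0$. Let demand be Poisson with mean $\mu$, where $1/\mu$ is an integer.*

*(a) $J^*\le J^{\mathbb Z}_{K-1}\le p\mu\ell_1$.*

*(b) Every whole-unit $R$-local policy costs at least $\min\{p,h\}\sqrt m/(2e)$.*

*(c) $J_R^{\mathbb Z}\ge hm(1-\mu\ell_1)$. If all $h_k$ equal $h$, then $J_R^{\mathbb Z}\to hm$ as $\mu\to0$.*

On any fixed chain with positive costs, the ratio for $R\le K-2$ therefore grows at least in proportion to $1/\mu$. With equal lead times $L$, parts (a) and (b) give a ratio of order at least $1/(\mu L\sqrt{rK})$.

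### 3.3. The exact ratio on long chains

**Theorem 2.** *Fix $R$, $L$, $p>0$, $h>0$, and an integer demand law with variance $\sigma^2\in(0,\infty)$. Let $L_k=L$ and $h_k=h$ for all $k$. Then*
$$\lim_{K\to\infty}\frac{J_R^{\mathbb Z,\mathrm{clk}}}{J^*}=\sqrt{\max\Big\{1+\frac1{rL},\ \frac1{\mu rL}\Big\}} .$$
*The same limit holds for the infimum over all whole-unit $R$-local policies.*

Units in transit are on average $1/(\mu L)$ locations apart. The theorem says that the receptive field must be comparable to this spacing. For example, take $R=L=2$. The limiting ratio is about $1.08$ for every $\mu\ge1/7$, and about $4.08$ for $\mu=0.01$.

## 4. Removing the Barrier: Divisibility or Memory

### 4.1. The exact value of $R$ rounds

For $y\in\mathbb R^K$ and $D\in\mathbb R$, let
$$\Phi(y;D)=\sum_{k<K}h_k(y_k-y_{k+1})+G(y_K-D).$$
Let $\zeta_1,\zeta_2,\dots$ be i.i.d. copies of demand. For integers $n_1\ge\dots\ge n_K\ge1$, define
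$$V(n)=\inf\ \mathbb E\,\Phi(y;\zeta_1+\dots+\zeta_{n_1}).$$
The infimum is over $y_1\ge\dots\ge y_K$ such that each $y_k$ is a Borel function of $(\zeta_i: n_k<i\le n_1)$.

**Theorem 3.** *With divisible goods, $J^*=V(\ell)$ and $J_R=V(\ell+d)$. No $R$-local policy costs less than $J_R$. If demand is bounded and integer, GNNs with finite ReLU modules come arbitrarily close to $J_R$.*

The first identity is classical. The second says that using $R$ rounds costs exactly as much as adding one period to the lead times of edges $K-r,K-2r,\dots$.

### 4.2. The exact worst-case ratio

**Theorem 4.** *If $\alpha\ge1$ and $n'_k\le\alpha n_k$ for all $k$, then $V(n')\le\alpha V(n)$. Consequently,*
$$J_R\le\Big(1+\max_k\frac{d_k}{\ell_k}\Big)J^* .$$
*For all $K$, $R$ and lead times, equality holds with $J^*>0$ for some nonnegative holding costs and some Bernoulli demand.*

So $K-1$ is also the least depth that is exactly optimal on every divisible instance. For equal lead times the factor is below $1+1/(rL)$, and it tends to that value as $K\to\infty$. The seven-location chain of Alvo et al. has lead times $(2,4,1,3,2,3,4)$, and there $J_2\le1.1\,J^*$ for all costs and demand laws.

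### 4.3. One integer of memory suffices

**Corollary 1.** *Let demand be integer. Add to each DC's local state one integer, which its outgoing edge may overwrite every period. Then the infimum cost of stationary whole-unit $R$-round policies is $V(\ell+d)$.*

The integer records unfilled downstream orders. Unlike the private recall allowed in Theorem 1(b), it is visible to message passing.

## 5. Conclusion

### 5.1. Discussion of main assumptions

**Clock.** The policy attaining Theorem 2 uses the period index. For stationary policies we prove only the lower bound in that theorem.

**Precision.** The policy in Theorem 3 relies on exact inventory records. Corollary 1 achieves the same cost without small perturbations.

**Scope.** The serial experiments of Alvo et al. use continuous shipments, so Theorem 1 does not conflict with their findings. It limits the use of shallow GNNs for slow-moving, indivisible products.

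### 5.2. Summary and Outlook

The $K-1$ rounds of Alvo et al. cannot be reduced for whole units without an unbounded loss. With divisible goods or a visible counter, a depth independent of $K$ is nearly optimal. It remains open whether the clock can be removed from Theorem 2, and whether Theorem 4 has an analogue on distribution trees.

## Outline of the appendix

Appendix A sets up the cost accounting and proves Lemma 1. Appendices B and C prove Theorems 1 and 2. Appendix D proves Theorem 3 and Corollary 1, and Appendix E proves Theorem 4.

## A. Core ideas

### A.1. Cost accounting

Put $y_{k,u}=A^k_{u-\ell_k+1}$ and $C_u=\Phi(y_{1,u},\dots,y_{K,u};D_u)$. The stock left at DC $k$ in period $u-\ell_{k+1}+1$ is $y_{k,u}-y_{k+1,u}\ge0$. The store ends period $u$ with $y_{K,u}-D_u$. So the $C_u$ regroup the same nonnegative costs as the $c_t$, with time shifts of at most $\ell_1$, and
$$J(\pi)=\limsup_{T\to\infty}\frac1T\sum_{u\le T}\mathbb EC_u .$$
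If all $h_k$ equal $h$, the inequality $G(x+w)\le G(x)+hw$ for $w\ge0$ gives
$$C_u\ge G(Y_u),\qquad Y_u:=y_{1,u}-D_u. \tag{1}$$

### A.2. Proof of Lemma 1

Fix the seed and two demand paths that agree through period $t$. All shipments then agree through period $t+1$. Let $f_s$ be the smallest edge whose shipments differ in some period up to $s$, with $f_s=K+1$ if there is none.

If $k+r\le K$, the inputs of edge $k$ in period $s$ are determined by earlier shipments on edges $1,\dots,k+r$. Hence $f_s\ge f_{s-1}-r$. It follows that $f_{t+1+d_k}\ge K+1-rd_k>k$, which proves (a).

For (b), we may assume that $f$ eventually reaches $1$. Let it drop in periods $s_1<\dots<s_n$, to the values $k_1>\dots>k_n=1$. Then $nr\ge K>mr$, so $n\ge m+1$. The number $N_i=A^{k_i}_{s_i-1}$ is the same on both paths, and $N_1\ge A^K_t$.

Let $i<n$. The shipments on edge $k_i$ differ in period $s_i$, so on one path that edge ships at least one unit. That unit must already have been shipped on every edge upstream. On that path,
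$$N_{i+1}\ge A^{k_i-1}_{s_i-1}\ge N_i+1 .$$
Thus $A^1_{s_n-1}=N_n\ge A^K_t+m$. Before period $s_n$ the two values of $A^1_s$ agree, and from then on both are at least $A^K_t+m$. ∎

### A.3. A consequence for whole units

Fix a whole-unit $R$-local policy and integers $u>w\ge1$. Put $t=u-w$ and
$$H=\min\{y_{1,u},A^K_t+m\}-D_t,\qquad \Delta=D_u-D_t,\qquad b=(D_t-A^K_t)^+ .$$
By Lemma 1(b), $H$ is independent of $\Delta$. Since $A^K_t\ge y_{K,t}$, we have $pb\le C_t$. According to which term attains the minimum,
$$\text{either }\ Y_u=H-\Delta,\qquad\text{or }\ Y_u>H-\Delta\ \text{ and }\ H\ge m-b. \tag{2}$$

## B. Proof of Theorem 1

For $1\le j\le m$, *block $j$* consists of locations $(j-1)r+1,\dots,jr$, and *relay $j$* is location $jr$. The source is relay $0$. The edge leaving relay $j<m$ sees all of block $j+1$. The edge leaving relay $m$ sees every location from $mr$ to $K$.

### B.1. Converse bounds

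Lowering every $h_k$ to $h$ only lowers costs, so we may use (1).

**Part (b).** We claim that
$$|H\wedge m-\Delta\wedge m|\le|Y_u|+b .$$
This is clear in the first case of (2). In the second case, $H\wedge m-\Delta\wedge m\le(H-\Delta)^+\le|Y_u|$ and $\Delta\wedge m-H\wedge m\le m-H\wedge m\le b$. By independence,
$$\mathbb EC_u+\mathbb EC_{u-w}\ge\min\{p,h\}\,\inf_x\mathbb E|x-\Delta\wedge m| .$$

Take $w=m/\mu$, so that $\Delta$ is Poisson with mean $m$. A Poisson variable with integer mean has that integer as its median (Choi 1994). So $m$ is a median of $\Delta\wedge m$, and the infimum equals
$$\mathbb E(m-\Delta)^+=m\,\mathbb P(\Delta=m)\ge\sqrt m/e,$$
where we used $m!\le e\,m^{m+1/2}e^{-m}$. Averaging over $u$ proves (b).

**Part (c).** Take a stationary policy of finite cost. Call a period *idle* if all pipelines are empty and nothing is shipped.

Suppose that some block $k,\dots,k+R$ has no stock in an idle period. Edges $1,\dots,k$ see only locations up to $k+R$, whose states have not changed, so they ship zero again in the next period. Edges $k+1,\dots,k+r$ have nothing to ship. By induction these locations are frozen forever, the source never ships again, and the backlog diverges. Since the cost is finite, this event has probability zero. Almost surely, every idle period therefore costs at least $hm$.

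Each unit makes at most $\sum_kL_k<\ell_1$ periods non-idle. Hence
$$\sum_{t\le T}\mathbb Ec_t\ge hm\,(T-\ell_1\mathbb EA^1_T).$$
By (1), $h(A^1_{u-\ell_1+1}-D_u)\le C_u$, and $\mathbb EC_u$ is bounded along a subsequence. So $\liminf_T\mathbb EA^1_T/T\le\mu$, which gives the lower bound.

### B.2. Achievability

**Part (a).** Let the source ship $(-\sum_kX^k_t)^+$, which equals the previous period's demand. Let every DC forward all its stock. For $u>\ell_1$ we get $C_u=p(D_u-D_{u-\ell_1})$, whose mean is $p\mu\ell_1$.

**Part (c).** We use a kanban rule with one card per block.

- DCs that are not relays forward all their stock.
- Relay $j<m$ ships one unit, if available, when all inventory positions in block $j+1$ are zero.
- Relay $m$ ships one unit, if available, when $W_t:=-\sum_{k>mr}X^k_t$ is positive.

Each block contains at most one unit. Also $W_t\ge0$, so the store holds no stock. Holding costs are thus at most $hm$ per period.

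The foremost unit not yet dispatched by relay $m$ is never delayed before reaching that relay. If there is no such unit, the source releases one immediately. So $W_{t+\ell_1}$ is at most $(W_t-1)^+$ plus an independent Poisson variable of mean $\rho=\mu\ell_1$. This is the M/D/1 recursion, whose stationary mean is $\rho+\rho^2/(2(1-\rho))$ for $\rho<1$. Since $W_1=0$, monotonicity gives $\sup_t\mathbb EW_t=O(\mu)$. The store's backlog is an earlier value of $W$ plus at most $\ell_1$ demands, so the total cost is at most $hm+O(\mu)$. ∎

## C. Proof of Theorem 2

### C.1. Proof overview

Let $Z$ be standard normal. Let $z_*$ minimize $\mathbb EG(z-Z)$, with value $c_*>0$. The central limit theorem and the bounded second moments give
$$\sup_{f\ 1\text{-Lipschitz}}\Big|\mathbb Ef\Big(\frac{D_n-n\mu}{\sigma\sqrt n}\Big)-\mathbb Ef(Z)\Big|\to0. \tag{3}$$
In particular, $\psi(n):=\inf_x\mathbb EG(x-D_n)\sim c_*\sigma\sqrt n$.

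Under any policy, $y_{1,u}$ is independent of the last $\ell_1$ demands in $D_u$. So (1) gives $J^*\ge\psi(\ell_1)$. An echelon base-stock rule at the source, with all DCs forwarding their stock, attains this bound. Thus $J^*\sim c_*\sigma\sqrt{mrL}$.

Put $g_*=\max\{rL+1,1/\mu\}$. It remains to show that both infima in the theorem are $(1+o(1))\,c_*\sigma\sqrt{mg_*}$.

### C.2. Converse bound

By Lemma 1(a), $y_{1,u}$ is independent of the last $\ell_1+m$ demands. So every $R$-local policy costs at least $\psi(\ell_1+m)\sim c_*\sigma\sqrt{m(rL+1)}$.

For the other branch, it suffices to consider whole-unit policies with $J(\pi)\le c_*\sigma\sqrt{m/\mu}$. Fix $\varepsilon\in(0,1)$ and $\Lambda>0$. Apply A.3 with $w=\lfloor(1-\varepsilon)m/\mu\rfloor$, and define
$$E_u=\{b\le\varepsilon m/2,\ \ \Delta\le(1-\varepsilon/2)m\}.$$
On $E_u$, statement (2) gives either $Y_u=H-\Delta$ or $Y_u>H-\Delta\ge0$. In both cases $G(Y_u)\ge G(H-\Delta)$. Therefore
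$$\mathbb EC_u\ge\inf_x\mathbb E\big[G(x-\Delta)\wedge\Lambda\sqrt m\big]-\Lambda\sqrt m\ \mathbb P(E_u^c).$$

The inequalities of Markov and Chebyshev give $\mathbb P(E_u^c)\le2\,\mathbb EC_{u-w}/(p\varepsilon m)+O(1/m)$. The long-run average of this bound is $O(m^{-1/2})$. By (3), uniformly over these policies,
$$\frac{J(\pi)}{\sqrt m}\ge\inf_z\mathbb E\big[G(z-\sigma_\varepsilon Z)\wedge\Lambda\big]-o(1),\qquad\sigma_\varepsilon=\sigma\sqrt{(1-\varepsilon)/\mu}.$$

The expectation is at least $\frac12\min\{\Lambda,p|z|,h|z|\}$. So for large $\Lambda$ the infimum can be restricted to a fixed compact set, and by Dini's theorem it tends to $c_*\sigma_\varepsilon$. Letting $\Lambda\to\infty$ and then $\varepsilon\to0$ completes the converse.

### C.3. Achievability

The source follows a fixed schedule slightly below the demand rate. Relay $m$ makes up the difference with one-bit requests for extra batches. Bits move upstream by one relay per scheduled *slot*.

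**Parameters.** For large $m$, set
$$\eta=m^{-1/4},\qquad\lambda=\mu-\eta,\qquad g=\max\{rL+1,1/\lambda\},$$
$$\kappa=\lceil m^{2/3}\rceil,\qquad M=\lceil m/\kappa\rceil,\qquad q=\lceil2\eta\kappa g\rceil .$$
Then $g\to g_*$ and $2M\le q=\Theta(m^{5/12})$. The cumulative schedule is $U_0=0$ and, for $s\ge1$,
$$U_s=U_*+\lfloor s/g\rfloor+\lfloor(\lambda-1/g)s\rfloor,\qquad U_*=\big\lceil\lambda KL+\eta mg+z_*\sigma\sqrt{mg}\,\big\rceil\ge2M .$$
Let $\nu_s=U_s-U_{s-1}$. Slot $n\ge1$ is the index $\tau_n=\lceil ng\rceil$, and $\tau_0=0$. Note that $\nu_{\tau_n}\ge1$ and $\tau_n-\tau_{n-1}\ge rL+1$.

**Flows.** Relays are as in Appendix B, and all other DCs forward their stock. *Load $s$* leaves relay $j$ in period $s+jrL$. Relay $m$ handles slot $n$ in period $t_n=\tau_n+mrL$. For $n\ge1$, define recursively
$$W_n=D_{t_n-1}-\lambda(t_n-1)-qN_{n-1},\qquad\beta_n=\mathbf 1\{\kappa\mid n,\ W_n\ge0\},\qquad N_n=\sum_{i\le n}\beta_i,$$
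with $\beta_n=0$ for $n\le0$. The number of pending requests, $P_n=N_n-N_{n-m}$, lies in $[0,M]$.

For $s\ge1$ and $n=\lfloor s/g\rfloor$, the cumulative shipment from relay $j$ through load $s$ is
$$F^j_s=U_s+(q+1)N_{n-m}-N_{n-m+j}-2(M-P_n)\mathbf 1\{j=m\}.$$

These flows are integer. They are nonnegative and nondecreasing in $s$, because $\nu_{\tau_n}\ge1$, $q\ge1$ and $U_*\ge2M$. The stock that relay $j$ retains is $F^{j-1}_s-F^j_s$. It equals $\beta_{n-m+j}$ for $1\le j<m$, and $\beta_n+2(M-P_n)$ for $j=m$. Both are nonnegative, so the flows are feasible.

**Representation as a clocked GNN policy.** Loads that are not slots have deterministic sizes, so they need only the clock.

In slot $n$, relay $j<m$ needs the bit $\beta_{n-m+j}$. In that period, relay $j+1$ is handling load $s=\tau_n-rL$, and $\tau_{n-1}<s<\tau_n$. Its on-hand stock is therefore $\nu_s+\beta_{n-m+j}$, plus an even number if $j+1=m$. Parity reveals the bit. Relay $j\ge1$ then ships all but $\beta_{n-m+j}$ units, and the source ships $\nu_{\tau_n}+q\beta_{n-m}$.

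In slot $n$, relay $m$ has on hand
$$\nu_{\tau_n}+2(M-P_{n-1})+(q+1)\beta_{n-m}.$$
Since $2M\le q$, this reveals $P_{n-1}$ and $\beta_{n-m}$. The relay also sees
$$I^{mr}_{t_n}+\sum_{k>mr}X^k_{t_n}=F^{m-1}_{\tau_n}-D_{t_n-1}=U_{\tau_n}-(q+1)(P_{n-1}-\beta_{n-m})+qN_{n-1}-D_{t_n-1}.$$
From this it computes $W_n$, then $\beta_n$ and $P_n$, and hence the stock to retain.

**Tracking error.** We have $W_{(i+1)\kappa}=W_{i\kappa}-q\mathbf 1\{W_{i\kappa}\ge0\}+\chi_i$. Here $\chi_i$ is a sum of $\kappa g+O(1)$ terms $\xi_t-\lambda$, independent of $W_{i\kappa}$. Uniformly in $i$, we have $\mathbb E\chi_i/q\to1/2$ and $\operatorname{Var}\chi_i/q^2\to0$. So for large $m$,
$$\mathbb EW^2_{(i+1)\kappa}\le\mathbb EW^2_{i\kappa}-\tfrac{2q}3\,\mathbb E|W_{i\kappa}|+q^2 .$$
Summing over $i$ shows that the long-run average of $\mathbb E|W_{i\kappa}|$ is at most $3q/2$.

**Cost.** For large $u$, let $s=u-KL$, $n=\lfloor s/g\rfloor$, $i=\lfloor(n-m)/\kappa\rfloor$ and $v=t_{i\kappa}-1$. Then
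$$u-v=(s-\tau_{i\kappa})+(K-mr)L+1=mg+O(\kappa).$$
Since $y_{1,u}-y_{K,u}=F^0_s-F^m_s=2M-P_n$, we have $C_u\le G(Y_u)+2M(h+p)$.

Now $Y_u=U_s+qN_{i\kappa}-D_u$. Substituting the definitions of $U_s$ and $W_{i\kappa}$, and using $\eta\kappa=O(q)$, gives
$$Y_u=z_*\sigma\sqrt{mg}-\sum_{v<t\le u}(\xi_t-\mu)-W_{i\kappa}+O(q).$$
Each $i$ corresponds to $\kappa g+O(1)$ values of $u$. By (3) and the tracking bound, the average cost is at most $c_*\sigma\sqrt{mg_*}+o(\sqrt m)$. ∎

## D. Proof of Theorem 3 and Corollary 1

### D.1. Threshold solutions

**Lemma 2.** *The infimum $V(n)$ is approached by solutions of the form*
$$y_k=\min_{j\le k}\Big(s_j+\sum_{n_j<i\le n_1}\zeta_i\Big)$$
*with finite levels $s_j\ge0$. For integer demand the levels can be taken to be integers.*

*Proof.* Let $x_k=y_k-\sum_{n_k<i\le n_1}\zeta_i$ and $\Delta_k=\sum_{n_{k+1}<i\le n_k}\zeta_i$. The constraints become $x_{k+1}\le x_k-\Delta_k$. Backward induction gives $V(n)=\inf_xv_1(x)$, where $v_K(x)=\mathbb EG(x-D_{n_K})$ and
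$$v_k(x)=\mathbb E\inf_{x'\le x-\Delta_k}\big\{h_k(x-\Delta_k-x')+v_{k+1}(x')\big\}.$$

Inductively, each $v_k$ is convex and has slope $-p$ on $(-\infty,0]$. The inner infimum is thus attained at $\min\{x-\Delta_k,s_{k+1}\}$. Here $s_{k+1}\ge0$ minimizes $v_{k+1}(x')-h_kx'$, and $s_{k+1}=\infty$ if there is no minimizer.

Choose a finite, nearly optimal $s_1\ge0$. Because $x_k\le s_k$, any infinite $s_{k+1}$ can be replaced in turn by $s_k$ without changing the solution. For integer demand, every $v_k$ is linear between consecutive integers, so integer levels suffice. ∎

### D.2. Converse bound

Let $n=\ell+d$ and $u>n_1$, and put $\zeta_i=\xi_{u+1-i}$ for $i\le n_1$. By Lemma 1(a), $y_{k,u}$ depends only on the seed and on demands through period $u-n_k$. Condition on the seed and on demands through period $u-n_1$. Then $(y_{k,u}-D_{u-n_1})_k$ is feasible for $V(n)$, so $\mathbb EC_u\ge V(n)$.

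### D.3. Achievability

If $R\ge K-1$, then $d=0$, and the echelon base-stock policy with the levels of Lemma 2 reproduces that lemma's solution. This proves $J^*=V(\ell)$. Now let $R\le K-2$.

**Nominal system.** Fix $\delta>0$. Take nearly optimal levels for $V(\ell+d)$ and raise each, by at most $\delta$, to a positive multiple of $\delta$. Define cumulative orders and nominal shipments for $t\ge1$ by
$$O^k_t=\begin{cases}s_k+\delta\lfloor D_{t-1}/\delta\rfloor,&k+r>K,\\ s_k+(O^{k+r}_{t-1}-s_{k+r})\,\mathbf 1\{\hat A^{k+r}_{t-1}>0\},&k+r\le K,\end{cases}$$
$$\hat A^1_t=O^1_t,\qquad\hat A^k_t=\min\{O^k_t,\ \hat A^{k-1}_{t-L_{k-1}}\}.$$
For $t\le0$, set $\hat A^k_t=0$ and $O^k_t=s_k$.

All these sequences are nondecreasing and lie in $\delta\mathbb Z$. Since the levels are positive, $\hat A^k_t>0$ for $t\ge\ell_1$. Hence, for all $k$ and all $t$ beyond a fixed time,
$$O^k_t=s_k+\delta\lfloor D_{t-1-d_k}/\delta\rfloor. \tag{4}$$

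**Encoding unfilled orders.** The quantity $B^k_t=O^k_t-\hat A^k_t$ is not part of the state, so we write it into the stock. Choose $\gamma_k>0$ with $\gamma_{k+1}\ge2\gamma_k$ and $2\gamma_K<\delta$, such that $\delta,\gamma_1,\dots,\gamma_K$ are linearly independent over $\mathbb Q$. The actual shipments are
$$A^k_t=\hat A^k_t-\theta^k_t,\qquad\theta^k_t=\gamma_k\Big(1+\frac1{1+B^k_t/\delta}\Big)\mathbf 1\{\hat A^k_t>0\}.$$

**Feasibility.** If $\hat A^k$ increases in a period, it does so by at least $\delta>\theta^k_t$. Otherwise $B^k$ does not decrease, so $\theta^k$ does not increase. In both cases $a^k_t\ge0$.

Let $k\ge2$. If $\hat A^k_t>0$, then $\theta^k_t>2\gamma_{k-1}\ge\theta^{k-1}_{t-L_{k-1}}$, so $A^k_t\le A^{k-1}_{t-L_{k-1}}$. If $\hat A^k_t=0$, both sides of this inequality are zero.

**Representation as a stationary GNN policy.** By linear independence, a difference $A^j_s-A^k_t$ with $j\ne k$ reveals $\hat A^j_s-\hat A^k_t$, $\theta^j_s$ and $\theta^k_t$. In turn, $\theta^k_t$ reveals whether $\hat A^k_t>0$ and, if so, the value of $B^k_t$.

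Each edge $k\ge2$ thus learns from $I^{k-1}_t$ both $\theta^k_{t-1}$ and the nominal stock available. Every edge can also compute its desired shipment $O^k_t-\hat A^k_{t-1}$:

- If $k+r>K$, then $k\ge2$. The edge computes $\sum_{j\ge k}X^j_t+\theta^k_{t-1}=\hat A^k_{t-1}-D_{t-1}$. The desired shipment is $s_k+\delta\lfloor(D_{t-1}-\hat A^k_{t-1})/\delta\rfloor$.
- If $k+r\le K$, the edge decodes $\sum_{j=k}^{k+R}X^j_t=A^k_{t-1}-A^{k+r}_{t-1}$. The desired shipment is
$$s_k-(\hat A^k_{t-1}-\hat A^{k+r}_{t-1})+(B^{k+r}_{t-1}-s_{k+r})\,\mathbf 1\{\hat A^{k+r}_{t-1}>0\}.$$

The desired shipment, the available stock and $\theta^k_{t-1}$ determine the nominal shipment, $B^k_t$, $\theta^k_t$, and finally $a^k_t$. The rule does not involve $t$. It is Borel, because decoding is a lookup on a countable set. On any state where the rule is undefined or infeasible, the edge ships zero.

**Cost.** By (4), for large $u$ each $y_{k,u}-D_{u-n_1}$ is within $2\delta$ of the solution in Lemma 2. The function $\Phi$ is Lipschitz, so letting $\delta\to0$ gives $J_R\le V(\ell+d)$.

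If demand is bounded and integer, take $1/\delta$ to be an integer. Then $\hat A^k_t-D_t$ and $B^k_t$ are bounded and lie in $\delta\mathbb Z$, so only finitely many states are reachable. The same is true of the echelon policy used for $R\ge K-1$. Each module therefore receives finitely many inputs, and a finite ReLU network can interpolate it exactly. ∎

### D.4. Proof of Corollary 1

Regard each overwrite as part of the action of the edge that makes it. The proofs of Lemma 1(a) and of D.2 then apply unchanged, which gives the lower bound.

For the upper bound, run the nominal system with $\delta=1$ and the integer levels of Lemma 2, without raising them. Drop the indicator from the definition of $O^k_t$, so that (4) holds for all $t$. Edge $k\ge2$ stores $B^k_t-s_k$ at DC $k-1$; this value is initially $0$. Each edge with $k+r\le K$ reads $B^{k+r}_{t-1}$ at location $k+R$. The formulas for the desired shipment in D.3 then apply with $\theta=0$ and without the indicator. The resulting policy is whole-unit and reproduces the solution of Lemma 2 exactly. ∎

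## E. Proof of Theorem 4

### E.1. Stretching time

For a single location, the inequality is the classical fact that sample means decrease in convex order. With several locations we must also respect what each $y_k$ may observe. We do so by systematic sampling (Madow 1949).

Let $y$ be a threshold solution for $V(n)$. Let $U$ be uniform on $(0,1)$ and independent of the $\zeta_j$, and define
$$\phi(i)=\lceil\alpha(i-U)\rceil,\qquad i=1,\dots,n_1 .$$
This map has three properties.

1. It is strictly increasing, because $\alpha\ge1$. So the variables $\zeta_{\phi(i)}$ are i.i.d. copies of demand.
2. If $i>n_k$, then $\phi(i)>\alpha n_k\ge n'_k$.
3. Each $j\le n'_1$ lies in its image with probability $1/\alpha$. This probability is the length of the interval $((j-1)/\alpha,\,j/\alpha]$, which is contained in $(0,n_1]$.

Let $\tilde y$ be $y$ evaluated at $(\zeta_{\phi(i)})_i$, and let $\tilde D=\sum_i\zeta_{\phi(i)}$. Let $\mathcal H$ be the $\sigma$-field generated by $\zeta_1,\dots,\zeta_{n'_1}$, and let $D'$ be the sum of these variables. By property 3,
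$$\alpha\,\mathbb E[\tilde D\mid\mathcal H]=D'+c,\qquad c=\mu(\alpha n_1-n_1').$$

Define $y'_k=\alpha\,\mathbb E[\tilde y_k\mid\mathcal H]-c$. These variables are ordered. By property 2 and independence, $y'_k$ depends only on $(\zeta_j:n'_k<j\le n'_1)$. So $y'$ is feasible for $V(n')$.

The function $\Phi$ is convex and positively homogeneous, and it is unchanged when all its arguments are shifted by the same amount. Jensen's inequality gives
$$\mathbb E\Phi(y';D')\le\alpha\,\mathbb E\Phi(\tilde y;\tilde D).$$
By property 1, the right side is $\alpha$ times the cost of $y$. Hence $V(n')\le\alpha V(n)$. Taking $n=\ell$ and $n'=\ell+d$, and applying Theorem 3, gives the bound on $J_R$.

### E.2. Tightness

Let $k$ maximize $d_k/\ell_k$. Set $h_j=0$ for $j<k$, and $h_j=p=1$ for $j\ge k$. Let demand be Bernoulli with $(1-\mu)^{\ell_k+d_k}\ge1/2$.

Let $n$ be either $\ell$ or $\ell+d$. As in (1), we have $\Phi(y;D)\ge|y_k-D|$. Since $0$ is a median of $D_{n_k}$, it follows that $V(n)\ge\mu n_k$. This value is attained by $y_j=n_1$ for $j<k$ and $y_j=\sum_{n_k<i\le n_1}\zeta_i$ for $j\ge k$. Therefore
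$$\frac{J_R}{J^*}=\frac{\ell_k+d_k}{\ell_k}. \qquad ∎$$
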